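# ASYMPTOTIC EQUIVALENCE FOR GRADE DENSITIES AND THE PRICE OF USING RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations come from two unknown continuous distributions, and the parameter is their likelihood ratio written on the scale of grades. We identify the statistical experiment generated by the ranks. Let the parameter range over a Hölder ball of smoothness $s$, with conditional class probabilities bounded away from 0 and 1. For $s>1/2$ the experiment is asymptotically equivalent, in Le Cam's sense, to a white noise model whose signal is read on an unobserved Brownian clock. It is asymptotically equivalent to a sequence of Gaussian shifts if and only if $s>1$. Its deficiency relative to known grades tends to 1 for $s<1$. For $s>1$, under a bound on the radius of the ball, the deficiency tends to an explicit number in $(0,1)$. Locally no smoothness is needed: along regular directions the ranks are locally asymptotically normal at every pair of continuous distributions, and linear rank statistics are efficient. Finally, we find the exact asymptotic minimax risk for the pooled grade density on Sobolev balls of smoothness $s<1/2$. It has order $n^{-s}$ and is attained by one kernel grade estimate with no tuning parameter.

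*Key words and phrases:* Asymptotic equivalence, deficiency, discriminant model, grade density, kernel estimation, local asymptotic normality, minimax risk, Radon-Nikodym derivative, ranks.

## 1. Introduction

Let $F$ and $G$ be continuous distribution functions. If $h=dG/dF$ exists, then $g=h\circ F^{-1}$ is called the grade density. Ćwik and Mielniczuk (1989) estimated $h$ by smoothing ranks. Gijbels and Mielniczuk (1995) showed that, for twice differentiable $g$, this estimate converges almost as fast as an ordinary kernel estimate, however irregular $F$ may be. Their result suggests that ignorance of the grades is harmless. This paper determines, for all bounded decision problems at once, when that is so and what is lost otherwise.

We use the discriminant model. The observations $(Z_i,I_i)$, $i\le n$, are i.i.d., with $P(I_i=1)=\lambda=1-P(I_i=0)$. The variable $Z_i$ has distribution $F$ in class 0 and $G$ in class 1. Put $H=(1-\lambda)F+\lambda G$. The grades $U_i=H(Z_i)$ are uniform on $[0,1]$. Fixed class sizes are treated in Remark 2.1.

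**Definition 1.1.** Let $\eta(t)=P(I_1=1\mid U_1=t)$ and $\theta=2\arcsin\sqrt\eta$. The *rank experiment* $\mathcal R_n$ consists in observing the word $(I_{[1]},\dots,I_{[n]})$ of labels, arranged by increasing $Z_i$. The experiment $\mathcal K_n$ consists in observing $(U_i,I_i)$, $i\le n$, as one would if $H$ were known. Both are indexed by $\theta$.

Thus $\eta/\lambda$ is the grade density of $G$ with respect to $H$. It is related to $g$ by

$$\eta\Big((1-\lambda)u+\lambda\int_0^ug\Big)=\frac{\lambda g(u)}{1-\lambda+\lambda g(u)}.$$

For fixed $\lambda\in(0,1)$ and $g$ bounded away from zero and infinity, this correspondence preserves Hölder smoothness. Given the order statistics $U_{(i)}$, the letters $I_{[i]}$ are independent Bernoulli variables with means $\eta(U_{(i)})$.

When $H$ is unknown, the restriction to ranks costs nothing in the minimax sense. The proof is the Ramsey argument for order invariance (cf. Moran, Snir and Manber (1985)). Total variation distances are normalized to be at most 1.

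**Lemma 1.1.** *Let $\Theta$ be relatively compact in $L^1[0,1]$ and let $\varepsilon>0$. For every procedure based on $(Z_i,I_i)_{i\le n}$ with finitely many actions, there are a procedure based on the word and a continuous $H$ such that, under $(H,\theta)$, the laws of the two actions are within $\varepsilon$ in total variation for all $\theta\in\Theta$.*

**Proof.** For integers $k_1<\dots<k_n$ and a word $w$, apply the procedure to the pairs $(k_i+V_i,w_i)$ in random order, where the $V_i$ are independent and uniform on $[0,1]$. This gives a law of the action for each $w$. By Ramsey's theorem there is an infinite set of integers on whose $n$-subsets these laws vary by at most $\varepsilon/2$, for every $w$. One such subset defines the rank procedure.

Let $H$ be uniform on the union of $M$ intervals $[k,k+1]$ with $k$ in this set. Let $\eta_M$ be the step function formed by the averages of $\eta$ over $M$ equal cells. Under $(H,\eta_M)$ the observations fall in distinct intervals with probability at least $1-n^2/M$. Given these intervals and the word, the data are then distributed as above. Replacing $\eta_M$ by $\eta$ changes the law of the data by at most $n\|\eta-\eta_M\|_1$, which tends to 0 uniformly on $\Theta$ as $M\to\infty$. ∎

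For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal F=\{Q_\theta\}$, the deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum over Markov kernels $M$ of $\sup_\theta\|MP_\theta-Q_\theta\|_{TV}$. The Le Cam distance $\Delta$ is the larger of the two deficiencies (Le Cam (1986)). A *Gaussian shift* is an experiment in which an arbitrary Hilbert space valued function of $\theta$ is observed in standard white noise.

Let $W$ be a Brownian motion and $B$ an independent Brownian bridge. Extend $\theta$ to $\mathbb R$ by its values at 0 and 1. We compare $\mathcal R_n$ with three experiments, in each of which only $Y$ is observed on $[0,1]$:

$$\begin{aligned}
\mathcal W_n:&\quad dY_t=\theta(t)\,dt+n^{-1/2}dW_t,\\
\mathcal C_n:&\quad dY_t=\theta(t+n^{-1/2}B_t)\,dt+n^{-1/2}dW_t,\\
\mathcal G_n:&\quad dY_t=\theta(t)\,dt+n^{-1/2}\{\theta'(t)B_t\,dt+dW_t\}.
\end{aligned}$$

Two examples indicate the scope of the results.

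(i) If $F$ and $G$ are logistic and differ by a bounded shift, $\theta$ is smooth and stays away from 0 and $\pi$. Our global theorem applies to neighbourhoods of such pairs. For a normal shift, $\theta$ approaches 0 and $\pi$ at the endpoints, and the local theorem applies.

(ii) The function $\theta(t)=\pi/2+an^{-1/2}\cos(\sqrt n\,t)$ has slope at most $a$. Its period is comparable to the uncertainty in the grades, so the ranks see it with a random phase. Such functions rule out Gaussian shift approximations on Lipschitz balls.

Brown and Low (1996), Nussbaum (1996) and Grama and Nussbaum (1998) proved that regression, density estimation and binary regression are equivalent to white noise for smoothness above $1/2$. Brown, Cai, Low and Zhang (2002) treated observed random designs. In $\mathcal R_n$ the design is hidden, and the threshold moves to 1.

For ranks, the classical theory concerns particular statistics (Chernoff and Savage (1958)), contiguous alternatives to $F=G$ (Hájek and Šidák (1967)) and Bahadur slopes (Hájek (1974)). A second Brownian term of the kind present in $\mathcal G_n$ appears in the limit of the empirical ROC curve (Hsieh and Turnbull (1996)), but weak convergence does not yield equivalence of experiments. Bickel and Ritov (1997) proved local asymptotic normality of ranks in transformation models under regularity conditions. The corresponding information bounds are discussed in Bickel, Klaassen, Ritov and Wellner (1993). Kernel estimation of pooled grade densities goes back at least to Behnen, Neuhaus and Ruymgaart (1983).

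Unlike Gijbels and Mielniczuk (1995), we assume throughout that the two samples are independent. We do not analyse their particular estimator of the Gini separation measure.

Section 2 contains the global equivalence theorem and its local counterpart. Section 3 computes the deficiency of ranks and an exact minimax risk. The proofs of three lemmas are deferred to the Appendix. The letter $C$ denotes constants that do not depend on $n$ or on the member of the parameter set.

## 2. The Main Results

Fix $0<\kappa<\pi/2$. For $0<s\le1$, let $\Theta(s,L)$ consist of the functions $\theta:[0,1]\to[\kappa,\pi-\kappa]$ with $|\theta(t)-\theta(u)|\le L|t-u|^s$. For $1<s\le2$, require instead that $|\theta'|\le L$ and $|\theta'(t)-\theta'(u)|\le L|t-u|^{s-1}$. We write $\mathbb H^1$ for the space of absolutely continuous functions with square integrable derivative.

Two published results are the starting point. Let $\mathcal B_n$ be the experiment of observing independent Bernoulli variables with means $\eta(i/n)$, $i\le n$.

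**Lemma 2.1** (Grama and Nussbaum (1998)). *On $\Theta(s,L)$ with $s>1/2$, $\Delta(\mathcal B_n,\mathcal W_n)\to0$.*

**Lemma 2.2** (Csörgő and Révész (1978)). *For each $n$, the uniform order statistics can be coupled with a Brownian bridge $B$ so that, with probability at least $1-C/n$,*
$$\max_{i\le n}|U_{(i)}-i/n-n^{-1/2}B_{i/n}|\le Cn^{-1}\log n .$$

We also use three elementary bounds on total variation. They follow by computing Hellinger distances, and they may be applied conditionally on a latent variable and then averaged.

* (T1) White noise laws with noise level $n^{-1/2}$ and drifts $\vartheta_1,\vartheta_2$ are within $\sqrt n\|\vartheta_1-\vartheta_2\|_2$.
* (T2) Products of Bernoulli laws with means $\sin^2(\vartheta_i/2)$ and $\sin^2(\vartheta_i'/2)$ are within $\{\sum(\vartheta_i-\vartheta_i')^2\}^{1/2}$.
* (T3) Products of $D$ normal laws with equal means and variance ratios $1+O(\varepsilon)$ are within $C\sqrt D\,\varepsilon$.

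The next lemma carries the approximation of Lemma 2.1 over to hidden and to observed grades.

**Lemma 2.3.**
(a) *On $\Theta(s,L)$ with $s>1/2$, $\Delta(\mathcal R_{\tilde n},\mathcal C_n)\to0$ whenever $\tilde n=n+O(\sqrt n\log n)$.*
(b) *On $\Theta(1,L)$, $\Delta(\mathcal K_n,\mathcal W_n)\to0$.*

The noise in $\mathcal G_n$ depends on $\theta$. This dependence is essentially finite-dimensional, and Nash's embedding theorem removes it.

**Lemma 2.4.** *Let $\Sigma$ be a smooth map from $\mathbb R^d$ to the positive definite matrices, and let $S\subset\mathbb R^d$ be compact. There is a map $\Psi:S\to\mathbb R^D$, for some $D$, such that the Le Cam distance between $\{N(x,\Sigma(x)/n):x\in S\}$ and $\{N(\Psi(x),\mathrm{Id}/n):x\in S\}$ tends to 0.*

We can now state the main theorem.

**Theorem 2.1.** *Let the parameter range over a set $\Theta$.*

(a) *If $\Theta\subset\Theta(s,L)$ with $s>1/2$, then $\Delta(\mathcal R_n,\mathcal C_n)\to0$.*

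(b) *If, in addition, $\Theta$ is relatively compact in $\mathbb H^1$, then $\Delta(\mathcal R_n,\mathcal G_n)\to0$. Moreover, $\Delta(\mathcal R_n,\mathcal N_n)\to0$ for some sequence of Gaussian shifts $\mathcal N_n$.*

(c) *If $\Theta\supset\Theta(1,L)$ for some $L>0$, then $\liminf\Delta(\mathcal R_n,\mathcal N_n)>0$ for every sequence of Gaussian shifts $\mathcal N_n$.*

*In particular, on $\Theta(s,L)$ the rank experiment is asymptotically equivalent to Gaussian shifts if and only if $s>1$.*

**Proof.** Part (a) is Lemma 2.3 (a) with $\tilde n=n$.

(b) Put $\theta'=0$ outside $[0,1]$. By (T1), the laws in $\mathcal C_n$ and $\mathcal G_n$ are within $E\|r\|_2$, where
$$r(t)=B_t\int_0^1\{\theta'(t+un^{-1/2}B_t)-\theta'(t)\}\,du .$$
Since $\operatorname{Var}B_t\le1/4$, the density $p_t$ of $B_t$ satisfies $z^2p_t(z)\le Ce^{-z^2}$. Hence
$$E\|r\|_2^2\le C\int e^{-z^2}\int_0^1\|\theta'(\cdot+un^{-1/2}z)-\theta'\|_2^2\,du\,dz .$$
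Translations are uniformly continuous on compact subsets of $L^2(\mathbb R)$, so this tends to 0 uniformly on $\Theta$. The first assertion follows from (a).

Let $\Pi$ be the orthogonal projection onto the span of $\cos(\pi kt)$, $0\le k<d$. Then $(\Pi\theta)'$ is a partial sum of the sine series of $\theta'$. The map $\theta'\mapsto\theta'B$ is bounded from $L^2(dt)$ to $L^2(dt\,dP)$. By compactness,
$$\varepsilon_d=\sup_{\theta\in\Theta}E\|\theta'B-\Pi\{(\Pi\theta)'B\}\|_2\to0\qquad(d\to\infty).$$
By (T1), replacing $\theta'B$ by $\Pi\{(\Pi\theta)'B\}$ changes $\mathcal G_n$ by at most $\varepsilon_d$, for every $n$.

The resulting experiment has two independent parts. The first $d$ cosine coefficients have law $N(x,\Sigma(x)/n)$, where $x$ is the coefficient vector of $\Pi\theta$ and $\Sigma(x)-\mathrm{Id}$ is a nonnegative definite matrix, quadratic in $x$. The remaining coefficients form a Gaussian shift. Applying Lemma 2.4 to the first part gives Gaussian shifts within $\varepsilon_d+o(1)$ of $\mathcal G_n$. Now let $d=d_n\to\infty$ slowly enough.

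(c) Take $\omega_n\in2\pi\mathbb N$ with $\omega_n/\sqrt n\to1$, and put
$$\theta_0=\pi/2,\qquad \theta_1(t)=\theta_0+an^{-1/2}\cos(\omega_nt).$$
For small $a>0$ and large $n$, both functions lie in $\Theta(1,L)$. By (a) it suffices to study this pair in $\mathcal C_n$.

Write $m_B(t)=\sqrt n\{\theta_1(t+n^{-1/2}B_t)-\theta_0\}$, so that $|m_B|\le a$. Under $\theta_0$ the likelihood ratio is $\Lambda_n=E_B\exp(\int m_B\,dW-\frac12\int m_B^2)$. With independent bridges $B^1,\dots,B^k$, its moments are
$$E\Lambda_n^k=E\exp\Big(\sum_{j<l\le k}\int_0^1m_{B^j}m_{B^l}\,dt\Big).\tag{2.1}$$
For fixed paths, the Riemann-Lebesgue lemma gives
$$\int_0^1m_{B^j}m_{B^l}\,dt\to xc_{jl},\qquad x=\frac{a^2}2,\quad c_{jl}=\int_0^1\cos(B^j_t-B^l_t)\,dt .$$
Thus every moment of $\Lambda_n$ has a finite limit $M_k$. Expanding the cumulant generating functions in $x$,
$$\log M_3-3\log M_2=3x^2\operatorname{Cov}(c_{12},c_{13})+O(x^3).$$
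The covariance equals
$$\operatorname{Var}E(c_{12}\mid B^1)=\operatorname{Var}\int_0^1e^{-t(1-t)/2}\cos B_t\,dt>0 .$$
Fix $a$ so small that $M_3>M_2^3$.

Suppose that $\Delta(\mathcal R_n,\mathcal N_n)\to0$ along a subsequence. Restricted to $\{\theta_0,\theta_1\}$, the shift $\mathcal N_n$ is equivalent to $\{N(0,1),N(\mu_n,1)\}$. The bound on $E\Lambda_n^2$ keeps the total variation distance away from 1. Hence $\mu_n$ is bounded, and we may assume that $\mu_n\to\mu$.

Convergence of binary experiments implies that $\Lambda_n$ converges in law to $\exp(\mu V-\mu^2/2)$, with $V$ standard normal. Uniform integrability then gives $M_2=e^{\mu^2}$ and $M_3=e^{3\mu^2}$, a contradiction.

The last assertion holds because $\Theta(s,L)$ is relatively compact in $\mathbb H^1$ for $s>1$ and contains $\Theta(1,L)$ for $s\le1$. ∎

**Remark 2.1.**

(i) Suppose the class sizes $n_0$ and $n_1$ are fixed, with sum $n$, and that $\lambda=n_1/n$ stays in a compact subset of $(\sin^2(\kappa/2),\cos^2(\kappa/2))$. The parameter set is then $\{\theta\in\Theta:\int\eta=\lambda\}$, and Theorem 2.1 remains true.

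To see this, let $n_\pm=n\pm\lceil\sqrt n\log n\rceil$. With probability tending to 1, a word from $\mathcal R_{n_+}$ has at least $n_j$ letters $j$, for $j=0,1$. Random deletion of the surplus produces the fixed-size experiment. Conversely, one can draw binomial class sizes with total $n_-$ and delete letters from a fixed-size word, which produces $\mathcal R_{n_-}$ up to an event of vanishing probability. By Lemma 2.3 (a), both $\mathcal R_{n_\pm}$ are equivalent to $\mathcal C_n$. This proves (a), and (b) follows as before. For (c), take $\theta_0=2\arcsin\sqrt\lambda$ and add to $\theta_1$ a constant of order $1/n$ to meet the constraint.

(ii) We do not claim that the exponent $1/2$ in part (a) is the smallest possible.

The obstruction in (c) comes from perturbations whose shape changes with $n$. Along a fixed direction there is no obstruction, even when $\theta$ is merely measurable.

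Fix a measurable $\theta:[0,1]\to[0,\pi]$, and let $P$ be the law of $(U,I)$. Put $A=\{0<\eta<1\}$, and define
$$\zeta=\frac{I-\eta(U)}{\sqrt{\eta(U)(1-\eta(U))}}\quad\text{if }U\in A,\qquad\zeta=0\quad\text{otherwise}.$$
Let $O\subset(0,1)$ be the open set of points near which $\theta$ agrees a.e. with an $\mathbb H^1$ function. On $O\setminus A$ we have $\theta'=0$ a.e. Let $\mathcal T$ be the closure in $L^2(P)$ of the functions
$$b_\phi=\phi'(U)+\phi(U)\theta'(U)\zeta,\qquad\phi\in C_c^\infty(O).$$
If $O$ is empty, $\mathcal T=\{0\}$. For a polynomial $\psi$, define the linear rank statistic
$$S_n(\psi)=n^{-1/2}\sum_{i\le n}\psi(i/n)I_{[i]}-\sqrt n\int_0^1\psi\eta .$$

**Lemma 2.5.** *Let $a_\psi$ be the function $\psi(U)I+\int_U^1\psi'\eta$ minus its mean. Then*
$$S_n(\psi)=n^{-1/2}\sum_{i\le n}a_\psi(U_i,I_i)+o_P(1).$$
*The functions $a_\psi$ are dense in the orthogonal complement of $\mathcal T$ among the centred elements of $L^2(P)$.*

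**Theorem 2.2.** *Let $\theta,\theta_n:[0,1]\to[0,\pi]$ be measurable. Suppose that $\sqrt n(\theta_n-\theta)\to v$ in $L^2$, where $v=0$ outside $A$. Let $L_n$ be the likelihood ratio of $\theta_n$ to $\theta$ in $\mathcal R_n$, and let $a^*$ be the component of $v(U)\zeta$ orthogonal to $\mathcal T$. Then, under $\theta$,*
$$\log L_n=n^{-1/2}\sum_{i\le n}a^*(U_i,I_i)-\tfrac12\mathcal I(v)+o_P(1),$$
*where*
$$\mathcal I(v)=Ea^{*2}=\inf_{\phi\in C_c^\infty(O)}\int_0^1\{(v-\phi\theta')^2+\phi'^2\}\,dt .$$
*For suitable polynomials $\psi_n$, the first term of the expansion equals $S_n(\psi_n)+o_P(1)$.*

**Proof.** The last assertion follows from Lemma 2.5 by a diagonal argument. The formula for $Ea^{*2}$ is the squared distance from $v\zeta$ to $\mathcal T$.

Let $q$ be the square root of the density of $P$, so that $q(t,1)=\sin(\theta(t)/2)$ and $q(t,0)=\cos(\theta(t)/2)$. Define $q_n$ likewise from $\theta_n$. Then $\sqrt n(q_n-q)\to\frac12v\zeta q$ in $L^2$.

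For $\phi\in C_c^\infty(O)$ and large $n$, the map $\tau_n(t)=t-n^{-1/2}\phi(t)$ is an increasing diffeomorphism of $[0,1]$. The operators
$$(V_nf)(t,j)=\tau_n'(t)^{1/2}f(\tau_n(t),j)$$
are unitary and converge strongly to the identity. Since $q$ is in $\mathbb H^1$ near the support of $\phi$, we have $\sqrt n(V_nq-q)\to-\frac12b_\phi q$. Therefore
$$\sqrt n(V_nq_n-q)\to\tfrac12(v\zeta-b_\phi)q .$$
The density $(V_nq_n)^2$ is obtained from $q_n^2$ by an increasing transformation of $U$. It therefore gives the word the same law as $\theta_n$ does.

Let $\phi$ vary slowly with $n$, so that $b_\phi$ approaches the projection of $v\zeta$ on $\mathcal T$. We obtain laws $\tilde P_n$, having the word distribution of $\theta_n$, whose root densities satisfy $\sqrt n(\tilde q_n-q)\to\frac12a^*q$.

Let $\Lambda_n$ be the likelihood ratio of $\tilde P_n^n$ to $P^n$. By van der Vaart and Wellner (1996, Lemma 3.10.11), $\log\Lambda_n$ has the expansion stated in the theorem. In particular, $\Lambda_n$ is uniformly integrable and the singular part of $\tilde P_n^n$ has vanishing mass. Thus $E|L_n-E(\Lambda_n\mid\text{word})|\to0$.

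Moreover, $\Lambda_n-\exp\{S_n(\psi_n)-\mathcal I(v)/2\}\to0$ in probability, and the exponential is a function of the word. Truncating it at a level $c$ gives
$$E|L_n-\Lambda_n|\le2E(\Lambda_n-c)_++o(1).$$
Letting $c\to\infty$ shows that $E|L_n-\Lambda_n|\to0$. Since $\log\Lambda_n$ is tight, the proof is complete. ∎

**Remark 2.2.** The laws $\tilde P_n$ have parameter $\theta_n$ and differ from $q_n^2$ only in the pooled distribution. Hence $\mathcal I(v)$ is also the information bound for procedures that use the raw data with $H$ unknown. This least favourable submodel argument is standard; see Le Cam and Yang (1988) for related results on loss of information. The new point is that Lemma 2.5 needs no regularity of $\theta$.

With $H$ known, the information is $\int v^2$. Ranks attain this value exactly when $v\theta'=0$ a.e. on $O$. Thus they lose no information in any direction if $\theta$ is constant, and also if $\theta$ is so rough that $O$ is empty, as happens when $\theta$ has a dense set of jumps.

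## 3. Applications

The first application measures the loss due to unknown grades. Define
$$\rho(L)=\Big\|\bigotimes_{k\ge1}N\Big(0,1+\frac{L^2}{\pi^2k^2}\Big)-\bigotimes_{k\ge1}N(0,1)\Big\|_{TV}.$$
By Kakutani's theorem, $0<\rho(L)<1$. Pinsker's inequality gives $\rho(L)\le L^2/\sqrt{720}$.

**Theorem 3.1.**

(a) *On $\Theta(s,L)$ with $1<s\le2$ and $L\le\pi-2\kappa$, $\delta(\mathcal R_n,\mathcal K_n)\to\rho(L)$.*

(b) *Let $\Theta\subset\Theta(1,L)$, and let $A_n(\theta)$ be measurable subsets of an action space. If one of $\mathcal R_n$, $\mathcal K_n$, $\mathcal W_n$ admits procedures $\hat a_n$ with $\sup_\Theta P_\theta\{\hat a_n\notin A_n(\theta)\}\to0$, then all three do.*

(c) *On $\Theta(s,L)$ with $s<1$, $\delta(\mathcal R_n,\mathcal K_n)\to1$.*

**Proof.** (a) By Theorem 2.1 and Lemma 2.3 (b), it suffices to find the limit of $\delta(\mathcal G_n,\mathcal W_n)$. We follow the method for translation experiments of Torgersen (1972).

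Let $\Gamma$ be the covariance operator of $B$. It has eigenfunctions $\sqrt2\sin(\pi kt)$ and eigenvalues $(\pi k)^{-2}$. The covariance operator of $\theta'B$ has the same nonzero eigenvalues $\mu_k$ as $\Gamma^{1/2}\theta'^2\Gamma^{1/2}$. The latter is at most $L^2\Gamma$, so $\mu_k\le L^2/(\pi k)^2$.

The distance between the laws in $\mathcal G_n$ and $\mathcal W_n$ at $\theta$ equals that between $\bigotimes N(0,1+\mu_k)$ and $\bigotimes N(0,1)$. It increases with each $\mu_k$. Indeed, in finite dimensions the optimal set has the form $\{\sum c_kx_k^2<c\}$ with $c_k\ge0$, and its probability falls when the variances grow. The identity kernel therefore gives $\delta(\mathcal G_n,\mathcal W_n)\le\rho(L)$.

For the lower bound, fix $0<L'<L$ and integers $d,M$. Put $\theta_0(t)=\pi/2+L'(t-1/2)$. Consider the parameters $\theta_0+n^{-1/2}v$, where $v$ lies in the span of the first $d$ eigenfunctions and $\|v\|_2\le M$. They belong to $\Theta(s,L)$ for large $n$.

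On this submodel $\mathcal W_n$ is equivalent to $\{N(v,\mathrm{Id})\}$. By (T1), $\mathcal G_n$ is within $o(1)$ of $\{N(v,\Sigma)\}$, where $\Sigma=\operatorname{diag}(1+L'^2/(\pi k)^2)_{k\le d}$. Let $\mathcal A$ be the ellipsoid on which the density of $N(0,\mathrm{Id})$ exceeds that of $N(0,\Sigma)$.

In the first experiment the observation itself is an estimate with $P(\hat v-v\in\mathcal A)=N(0,\mathrm{Id})(\mathcal A)$. In the second, average this probability over the ball $\|v\|_2\le M$, and treat separately the noise vectors of norm above $\sqrt M$. By Anderson's (1955) inequality, for any estimate the average is at most
$$(1+M^{-1/2})^d\,N(0,\Sigma)(\mathcal A)+N(0,\Sigma)(\|x\|>\sqrt M).$$
Letting $M\to\infty$ gives $\liminf\delta(\mathcal G_n,\mathcal W_n)\ge\|N(0,\Sigma)-N(0,\mathrm{Id})\|_{TV}$. Finally let $d\to\infty$ and $L'\uparrow L$.

(b) The word is a function of the data in $\mathcal K_n$, and $\mathcal K_n$ is equivalent to $\mathcal W_n$. It remains to pass from $\mathcal W_n$ to $\mathcal C_n$. Given $B$, the drifts differ by at most $Ln^{-1/2}\|B\|_2$ in $L^2$. By the Cauchy-Schwarz inequality, an event of probability $p$ in $\mathcal W_n$ has probability at most
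$$P(\|B\|_2>M)+e^{L^2M^2/2}\sqrt p$$
in $\mathcal C_n$, for every $M$. This proves the claim.

(c) The balls are nested, so we may assume $1/2<s<1$. Fix $a$, $M$ and $\gamma\in(1/2,1/(2s))$. Put $\omega_n=2\pi\lceil n^\gamma\rceil$ and
$$\theta_j(t)=\pi/2+an^{-1/2}\cos(j\omega_nt),\qquad j\le M.$$
These functions lie in $\Theta(s,L)$ for large $n$.

Define $m_B$ from $\theta_j$ as in (2.1). For distinct $t,u\in(0,1)$ we have $Em_B(t)m_B(u)\to0$, because $(B_t,B_u)$ has a density and $\omega_n/\sqrt n\to\infty$. Hence
$$E\Big(\int m_{B^1}m_{B^2}\Big)^2=\iint\{Em_B(t)m_B(u)\}^2\,dt\,du\to0,$$
and (2.1) gives $E\Lambda_n^2\to1$. By Theorem 2.1 (a), the word laws of all the $\theta_j$ merge. The index $j$ can thus be identified from ranks with average probability at most $1/M+o(1)$.

In $\mathcal K_n$, the statistic $n^{-1/2}\sum_i(I_i-1/2)\cos(l\omega_nU_i)$ has variance at most $1/4$. Under $\theta_j$ its mean tends to $a/4$ if $l=j$ and to 0 otherwise. So $j$ can be identified with error probability at most $CM/a^2+o(1)$. Let $a\to\infty$ and then $M\to\infty$. ∎

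**Remark 3.1.** Part (b) explains the phenomenon observed by Gijbels and Mielniczuk (1995). On any subset of $\Theta(1,L)$, an error bound for $\theta$ that holds with probability tending to 1 in white noise is attainable from ranks, with the same constant, and conversely. The same applies to the Bayes risk $\int\min(\eta,1-\eta)$ and to the Gini separation measure
$$\tfrac12E|h(X)-h(X')|=\frac1{2\lambda(1-\lambda)}\iint|\eta(t)-\eta(u)|\,dt\,du,$$
where $X,X'$ are independent with distribution $F$. The proof of (c) shows that this principle fails on $\Theta(s,L)$ for every $s<1$.

The second application is estimation of the curve itself. On $\Theta(s,L)$ with $1/2<s\le1$, the clock in $\mathcal C_n$ distorts the signal by $O_P(n^{-s/2})$. This is negligible compared with the usual error $n^{-s/(2s+1)}$. Below $s=1/2$ the clock dominates, and Pinsker's (1980) constant is replaced by a different one.

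Let $\eta_k$ be the Fourier coefficients of $\eta$, and put
$$\mathcal S(s,L)=\Big\{\eta:\ 0\le\eta\le1,\ \sum_k|2\pi k|^{2s}|\eta_k|^2\le L^2\Big\}.$$
Let $K_b$ be the $N(0,b^2)$ density wrapped around the circle $\mathbb R/\mathbb Z$. Consider the kernel grade estimate
$$\hat\eta(t)=\frac1n\sum_{i\le n}K_{b(t)}\Big(t-\frac in\Big)I_{[i]},\qquad b(t)^2=\frac{1/4+(t-1/2)^2}{n}.\tag{3.1}$$

**Theorem 3.2.** *Let $0<s<1/2$ and $L>0$. Then*
$$\inf_{\check\eta}\ \sup_H\ \sup_{\eta\in\mathcal S(s,L)}E\|\check\eta-\eta\|_2^2=(1+o(1))\,\frac{L^2}{(4n)^s}\,\max_{x>0}\frac{1-e^{-x^2}}{x^{2s}},$$
*where $H$ ranges over continuous distributions and $\check\eta$ over all estimates based on $(Z_i,I_i)_{i\le n}$. The estimate (3.1), which depends on neither $s$ nor $L$, attains this value.*

With $H$ known, a Fourier projection estimate has the smaller risk $O(n^{-2s/(2s+1)})$.

**Proof.** Put $\sigma=(4n)^{-1/2}$.

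*Upper bound.* Define
$$\hat\eta_0(y)=\frac1n\sum_iK_\sigma(y-i/n)I_{[i]},\qquad\tilde\eta(y)=\frac1n\sum_iK_\sigma(y-U_{(i)})I_{[i]}.$$
Let $V$ be an independent standard normal variable and put $y_t=t+n^{-1/2}(t-1/2)V$. Then $\hat\eta(t)=E_V\hat\eta_0(y_t)$. By Jensen's inequality, it suffices to bound the risk of $t\mapsto\hat\eta_0(y_t)$.

Outside an event of probability $O(1/n)$, the bound of Lemma 2.2 holds, together with the following:

* $\|B\|_\infty+|V|\le(\log n)^{2/3}$;
* $|B_t-B_u|\le n^{-1/4}\log^2n$ whenever $t,u$ are within $2n^{-1/2}\log n$ on the circle;
* $\|\tilde\eta-K_\sigma*\eta\|_\infty\le n^{-1/4}\log n$.

The first two are Gaussian tail bounds. The third is Bernstein's inequality on a grid of mesh $n^{-2}$, using $\|K_\sigma\|_\infty\le C\sqrt n$ and $\|K_\sigma'\|_\infty\le Cn$.

Compare $\hat\eta_0(y_t)$ with $\tilde\eta(y_t+n^{-1/2}B_t)$ term by term. There are $O(\sqrt n\log n)$ indices with $i/n$ within $2n^{-1/2}\log n$ of $t$. For these, the arguments of $K_\sigma$ differ by $O(n^{-3/4}\log^2n)$. For all other indices both kernel values are $O(1/n)$. Consequently
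$$\sup_t|\hat\eta_0(y_t)-K_\sigma*\eta(y_t+n^{-1/2}B_t)|\le Cn^{-1/4}\log^3n=o(n^{-s/2}).$$
Since $\hat\eta_0$ is bounded, the exceptional event is negligible.

Now $t(1-t)+(t-1/2)^2=1/4$, so $y_t+n^{-1/2}B_t$ has law $N(t,\sigma^2)$ for every $t$. Parseval's identity gives
$$E\int_0^1\{K_\sigma*\eta(t+\sigma V)-\eta(t)\}^2dt=\sum_k|\eta_k|^2\big(1-e^{-(2\pi k\sigma)^2}\big)\le L^2\sigma^{2s}\max_{x>0}\frac{1-e^{-x^2}}{x^{2s}} .$$

*Lower bound.* Fix $x>0$ and $0<\ell<1/2$. Take a smooth function $w$ supported in $(1/2-\ell/2,1/2+\ell/2)$, with $\|w\|_2=1$. Put
$$\omega=x/\sigma,\qquad a^2/2=(1-\ell)L^2\omega^{-2s},\qquad\eta^0(t)=\tfrac12+aw(t)\cos(\omega t).$$
Let $\phi$ vanish at 0 and 1, equal 1 on $[1/2-\ell,1/2+\ell]$, and be linear on the two remaining intervals. For $v\in\mathbb R$ let $\tau_v(t)=t+v\sigma\phi(t)$.

Consider the model $Z_i=\tau_v(U_i)$, $P(I_i=1\mid Z_i)=\eta^0(Z_i)$. For bounded $v$ and large $n$ its parameter is
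$$\eta^0(\tau_v(t))=\tfrac12+aw(t+v\sigma)\cos(\omega t+xv).$$
The squared Sobolev seminorm of this function is $(1+o(1))\omega^{2s}a^2/2$, so it belongs to $\mathcal S(s,L)$ for large $n$.

The labels carry no information about $v$ once the $Z_i$ are given. As a function of $v\sigma$, the law of $Z_i$ is differentiable in quadratic mean at 0, with score $-\phi'$. Since $n\sigma^2\int\phi'^2=1/(1-2\ell)$, the experiments converge to $\{N(v,1-2\ell):v\in\mathbb R\}$.

The functions $w\cos(\omega\,\cdot)$ and $w\sin(\omega\,\cdot)$ are asymptotically orthogonal, with squared norms tending to $1/2$. Projection on their span turns any estimate $\check\eta$ into an estimate $\hat z$ in the complex unit disc with
$$\|\check\eta-\eta^0\circ\tau_v\|_2^2\ge\tfrac12a^2\{|\hat z-e^{ixv}|^2-o(1)\}.$$
In the limit experiment, take uniform priors on growing intervals. The Bayes risk for estimating $e^{ixv}$ tends to $1-e^{-x^2(1-2\ell)}$, the variance of $e^{ixv}$ under a normal law of variance $1-2\ell$. By the asymptotic minimax theorem (Le Cam (1986), Chapter 7), the minimax risk is at least
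$$(1+o(1))(1-\ell)L^2\sigma^{2s}x^{-2s}\big(1-e^{-x^2(1-2\ell)}\big).$$
Let $\ell\to0$ and maximize over $x$. ∎

## Appendix

**Proof of Lemma 2.3.** We use the following fact about binning. If the drift in white noise is constant on each of $D$ known intervals of lengths $\ell_j$, the averages of $dY$ over these intervals are sufficient. They are independent normal variables with variances $1/(n\ell_j)$.

(a) We may assume $s<1$. Take $D=\lfloor n/\log^3n\rfloor$ equal intervals. By (T1), replacing an $s$-Hölder drift by its interval averages costs $O(\sqrt nD^{-s})=o(1)$. By (T3), changing $n$ to $\tilde n$ in the variances costs $O(\sqrt{D/n}\,\log n)=o(1)$. Together with Lemma 2.1 this gives
$$\Delta(\mathcal B_{\tilde n},\mathcal W_n)\to0\quad\text{on }\Theta(s,L'),\text{ for every }L'.\tag{A.1}$$

Couple the $\tilde n$ order statistics with $B$ as in Lemma 2.2. Let $T$ be the piecewise linear interpolation of $t+n^{-1/2}B_t$ on $\lfloor n/\log n\rfloor$ equal intervals. With probability tending to 1, the oscillation of $B$ on each of these intervals is at most $Cn^{-1/2}\log n$, and $\|B\|_\infty\le\log n$. Also $|\tilde n^{-1/2}-n^{-1/2}|\le Cn^{-1}\log n$. Hence, with probability tending to 1, $T$ is $C$-Lipschitz and
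$$\sup_t|T(t)-t-n^{-1/2}B_t|+\max_i|U_{(i)}-T(i/\tilde n)|\le Cn^{-1}\log^2n .$$
This event does not depend on $\theta$, and on it $\theta\circ T\in\Theta(s,L')$ for a fixed $L'$.

By (T2), the conditional law of the word is within $C\sqrt n(n^{-1}\log^2n)^s=o(1)$ of the law in $\mathcal B_{\tilde n}$ with parameter $\theta\circ T$. By (T1), the conditional law in $\mathcal C_n$ is within the same distance of the law in $\mathcal W_n$ with parameter $\theta\circ T$. The two kernels supplied by (A.1) depend on neither $\theta$ nor $T$. Apply them conditionally and average.

(b) Adjoin the coupled bridge $B$ to the data of $\mathcal K_n$. Its conditional law given the data is free of $\theta$, so the experiment is unchanged. Let $T$ now interpolate $t+n^{-1/2}B_t$ on $d=\lceil\log n\rceil$ equal intervals. Then $T$ is observed, $T(0)=0$, $T(1)=1$, and
$$\|T'-1\|_\infty=O_P(dn^{-1/2}),\qquad\sqrt n\max_i|U_{(i)}-T(i/n)|=o_P(1).$$
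As $\theta$ is Lipschitz, (T2) allows us to replace $\theta(U_{(i)})$ by $\theta(T(i/n))$. After this change, $T$ and the word are sufficient.

By Lemma 2.1, applied conditionally on $T$, the experiment is asymptotically equivalent to observing $T$ and $dY_t=\theta(T(t))\,dt+n^{-1/2}dW_t$. Replace $\theta$ by its averages $\bar\theta_j$ over $D=\lceil n^{2/3}\rceil$ equal cells, at a cost $O(\sqrt n/D)$. The preimages of these cells under $T$ have lengths $\ell_j=D^{-1}\{1+O_P(dn^{-1/2})\}$, uniformly in $j$.

Binning leaves $T$ and independent variables $N(\bar\theta_j,1/(n\ell_j))$. By (T3), their variances may be changed to $D/n$, at a cost $O_P(d\sqrt{D/n})=o_P(1)$. Then $T$ is independent of the other observations and can be dropped. What remains is the binned form of $\mathcal W_n$. ∎

**Proof of Lemma 2.4.** Take a closed ball containing $S$ in its interior, and extend the Riemannian metric $\Sigma^{-1}$ from this ball to a torus. By Nash (1956), there is a smooth embedding $\Psi$ of the ball into some $\mathbb R^D$, $D>d$, whose Jacobian $J$ satisfies $J^\top J=\Sigma^{-1}$.

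The ball is contractible, so there is a smooth matrix $\nu(x)$ whose columns form an orthonormal basis of the normal space. The map $\Phi(x,z)=\Psi(x)+\nu(x)z$ is a diffeomorphism on a neighbourhood of $S\times\{0\}$.

Let $X\sim N(x,\Sigma(x)/n)$, and let $V\sim N(0,\mathrm{Id}/n)$ be independent of $X$, of dimension $D-d$. The rescaled maps
$$(y,z)\mapsto\sqrt n\{\Phi(x+n^{-1/2}y,\,n^{-1/2}z)-\Psi(x)\}$$
converge to $J(x)y+\nu(x)z$ in $C^1$ on bounded sets, uniformly in $x\in S$. Moreover, $J\Sigma J^\top+\nu\nu^\top=\mathrm{Id}$.

By the change of variables formula and Scheffé's lemma, the law of $\Phi(X,V)$ is within $o(1)$ of $N(\Psi(x),\mathrm{Id}/n)$ in total variation, uniformly on $S$. This gives one kernel. The first component of $\Phi^{-1}$ gives the other. Both may be defined arbitrarily outside the neighbourhoods involved, since these have probability tending to 1. ∎

**Proof of Lemma 2.5.** Let $H_n$ be the empirical distribution function of the $U_i$. Then
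$$\psi(H_n(U_i))=\psi(U_i)+\psi'(U_i)\{H_n(U_i)-U_i\}+O_P(1/n)$$
uniformly in $i$. Thus $S_n(\psi)$ is, up to $o_P(1)$, a normalized V-statistic of order two with bounded kernel. Its Hájek projection is the stated sum.

Every centred $a\in L^2(P)$ can be written as $a=a_0(U)+a_1(U)\zeta$, with $a_1=0$ outside $A$. Put
$$\phi(t)=E(a;\,U\le t),\qquad\chi(t)=E(aI;\,U\le t).$$
Then $\phi(0)=\phi(1)=0$, $\phi'=a_0$, and $\chi'=a_0\eta+a_1\sqrt{\eta(1-\eta)}$. Fubini's theorem and integration by parts give
$$E(aa_\psi)=\psi(1)\chi(1)+\int_0^1\psi'(\eta\phi-\chi)\,dt .$$
So $a$ is orthogonal to every $a_\psi$ if and only if
$$\chi(1)=0\quad\text{and}\quad\chi=\eta\phi\ \text{ a.e.}\tag{A.2}$$
We must show that (A.2) characterizes $\mathcal T$. Each $b_\phi$ satisfies (A.2), because $\eta'=\theta'\sqrt{\eta(1-\eta)}$ on $O$. Hence so does every element of $\mathcal T$.

Conversely, assume (A.2). On $\{\phi=0\}$ both $\phi$ and $\chi$ vanish a.e. Their derivatives therefore vanish a.e. on this set, and so do $a_0$ and $a_1$.

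On the open set $\{\phi\ne0\}$, the function $\eta=\chi/\phi$ is locally absolutely continuous, and
$$\phi\eta'=a_1\sqrt{\eta(1-\eta)} .$$
For $0<\varepsilon<1/2$, the functions $2\arcsin\sqrt{\varepsilon+(1-2\varepsilon)\eta}$ have derivatives bounded in modulus by $|a_1/\phi|$. They converge uniformly to $\theta$ as $\varepsilon\to0$. Thus $\theta$ is locally in $\mathbb H^1$ on this set, which is therefore contained in $O$, and $\phi\theta'=a_1$ a.e. there.

Finally put $\phi_\varepsilon=\operatorname{sign}(\phi)(|\phi|-\varepsilon)_+$. This is an $\mathbb H^1$ function with compact support in $O$. Its mollifications converge uniformly and in $\mathbb H^1$, so
$$\phi_\varepsilon'(U)+\phi_\varepsilon(U)\theta'(U)\zeta\in\mathcal T .$$
Since $|\phi_\varepsilon'|\le|a_0|$ and $|\phi_\varepsilon\theta'|\le|a_1|$, dominated convergence shows that these functions tend to $a$ in $L^2(P)$. Hence $a\in\mathcal T$. ∎
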